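# Burn-in of Adaptive Sticky Metropolis on Concentrated Log-Concave Targets: Cutoff, and a Slowdown from Multiple Tries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive sticky Metropolis builds its proposal by interpolating the target at points that the chain has discarded. We ask how many iterations it needs to recover from a coarse initial grid, and whether multiple tries shorten this time. We consider piecewise constant proposals and log-concave densities on $[0,1]$ with maximum $R$, whose unique mode stays away from a fixed initial grid. We let $R\to\infty$ with the number of tries $M$ fixed. With one try, the worst-case total variation distance has a cutoff at $4\log R$ iterations, with a Gaussian profile that does not depend on the shape of the target. With $M$ tries and the published test for updating the support set, the burn-in is of order $M\log R$ iterations. It is longer than with one try for every $M\ge 8$, and for symmetric targets the coefficient of $\log R$ is asymptotic to $(e-1)M$ for large $M$. Testing each discarded point separately reverses the effect and gives a cutoff at $\log R/(\frac14+\dots+\frac1{M+3})$. As $M$ grows, this coefficient is asymptotically minimax among all algorithms that evaluate the target $M$ times per round.

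**Keywords:** Adaptive Markov chain Monte Carlo, Cutoff, Multiple-try Metropolis, Metropolis within Gibbs.

## 1 Introduction

Gibbs samplers often need a routine that draws from a univariate density of unknown location and scale. A standard approach is to interpolate the density on a set of support points and to refine the set while sampling (see Gilks and Wild (1992), Gilks et al. (1995) and Martino et al. (2015)). The adaptive sticky Metropolis (ASM) of Martino et al. (2013, 2018) takes its new support points from those discarded by a Metropolis step. Its multiple-try version (ASMTM) draws $M$ proposals per iteration, as in Liu et al. (2000). It adds at most one discarded point, favouring those at which proposal and target disagree most.

Martino et al. (2013) report that these algorithms are robust to the initial support set, and that multiple tries help most in the early iterations. Their convergence theory follows Holden et al. (2009) and bounds the error through the Doeblin constants of the successive proposals. It does not say how quickly those constants improve. If the target is $R$ times narrower than the initial grid, the initial constant alone gives a burn-in of order $R$. Other quantitative results on adaptive chains (e.g., Pillai and Smith (2013) and Brown and Rosenthal (2024)) rest on curvature or drift conditions and address different questions.

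The effect of the number of tries has mainly been studied for fixed kernels. Yang and Liu (2023) find the convergence rate of the multiple-try independence sampler. Pozza and Zanella (2024) bound the spectral gap that multiple proposals can gain. Martino and Louzada (2017) and Gagnon et al. (2023) show that random-walk samplers with many tries can become stuck in the tails because their moves are rejected. The slowdown found here has a different cause: the Metropolis step keeps the best available point, but the proposal learns slowly.

We study concentrated log-concave targets with piecewise constant proposals. Our first contribution is the exact burn-in of the ASM. It exhibits cutoff (see Diaconis (1996)) at $4\log R$ iterations from a distant start, and at $3\log R$ from a start in the bulk. Our second contribution is that the burn-in of the ASMTM grows linearly in $M$, even when it is counted in iterations and the tries cost nothing. Finally, we show that a small change in the update test turns this loss into a gain of order $\log M$, which is the best possible in the worst case. We are not aware of earlier sharp burn-in results for this family of samplers.

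The order $\log R$ is familiar from unimodal search (Kiefer (1953), Avriel and Wilde (1966)) and from A* coding for unimodal density ratios (Flamich et al. (2022)). The new points are the exact constants, the profile and the dependence on $M$. Shrinkage by Beta factors that do not depend on the target is known for level sets in nested sampling (Skilling (2006)). We prove an analogue for an interval that is not a level set, by an argument of the type in Rogers and Pitman (1981). The oracle lower bound uses the standard nested construction of optimization theory (Nemirovsky and Yudin (1983)). For sampling lower bounds when the mode is known, see Chewi et al. (2022).

Section 2 gives the algorithms and the assumptions, and Section 3 states the burn-in results. Section 4 discusses the choice of the update test. Section 5 treats Gibbs sampling and Section 6 concludes. All proofs are in Appendix A.

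## 2 Adaptive Sticky Metropolis on a concentrated target

### 2.1 The algorithms

Let $\pi$ be a density on $[0,1]$. For a support set $\mathcal S=\{0=s_1<\dots<s_n=1\}$, put

$$q(x|\mathcal S)=\max\{\pi(s_i),\pi(s_{i+1})\},\qquad x\in(s_i,s_{i+1}], \tag{1}$$

with the point $0$ included in the first cell. This is the construction with uniform pieces in Eq. (7) of Martino et al. (2013). We use it everywhere except in Section 3.3. Write $w=\pi/q$ and $\varphi=\max\{w,1/w\}$. Neither depends on the normalization of $\pi$.

> **Algorithm 1. Adaptive sticky Metropolis with $M$ tries**
>
> For $t=0,1,\dots$, with $q=q(\cdot|\mathcal S_t)$:
>
> 1. **Tries.** Draw $y_1,\dots,y_M$ independently from the density proportional to $q$.
> 2. **Metropolis step.** Choose $j$ with probability proportional to $w(y_j)$. With probability
> $$\min\Big\{1,\frac{\sum_i w(y_i)}{w(x_t)+\sum_{i\ne j}w(y_i)}\Big\}$$
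> set $x_{t+1}=y_j$, and otherwise set $x_{t+1}=x_t$. The other $M$ of the *candidates* $x_t,y_1,\dots,y_M$ are the *discards* $z_1,\dots,z_M$.
> 3. **Update.** Obtain $\mathcal S_{t+1}$ from $\mathcal S_t$ by one of the following rules.
>    - *Joint test:* insert at most one discard, choosing $z_i$ with probability $(\varphi(z_i)-1)/\sum_j\varphi(z_j)$.
>    - *Separate test:* insert each $z_i$ independently with probability $1-1/\varphi(z_i)$.

The joint test is the ASMTM rule of Martino et al. (2013, Section 4.1). Those authors also mention, without analysis, that several points could be inserted at once. For $M=1$ the two tests coincide and give the ASM with their Eq. (11) and $\beta=1$.

### 2.2 Targets and starting points

Fix $\mathcal S_0$, and fix $\delta>0$ smaller than half of its largest gap. Let $\mathcal P_R$ be the class of positive, continuous, log-concave probability densities on $[0,1]$ that have a unique mode $x^*$ with

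$$\pi(x^*)=R,\qquad \operatorname{dist}(x^*,\mathcal S_0)\ge\delta .$$

All limits are taken as $R\to\infty$, along arbitrary sequences of targets $\pi\in\mathcal P_R$ and starting points $x_0$, with $M$ fixed. The start is *cold* if $|x_0-x^*|$ stays bounded away from zero. It is *warm* if $\pi(x_0)/R$ stays bounded away from zero. We study

$$D_t(x_0)=\sup_E|P_{x_0}(x_t\in E)-\pi(E)| .$$

## 3 Length of the burn-in

### 3.1 One try, and the separate test

For $k\in\{3,4\}$ and $c\in\mathbb R$, define

$$\mu_k=\sum_{i=k}^{k+M-1}\frac1i,\qquad \sigma_k^2=\sum_{i=k}^{k+M-1}\frac1{i^2},\qquad t_k(c)=\Big\lfloor\frac{\log R}{\mu_k}+\frac{c\,\sigma_k}{\mu_k^{3/2}}\sqrt{\log R}\Big\rfloor .$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Use the proposal (1) and the separate test, with $M\ge1$ and $\pi\in\mathcal P_R$.*

*(a) We have $\sup_{x_0}D_{t_4(c)}(x_0)\to\Phi(-c)$. The same limit holds for every cold start.*

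*(b) For every warm start, $D_{t_3(c)}(x_0)\to\Phi(-c)$. The probability that the chain has not moved by time $t_3(c)$ has the same limit.*

For the ASM, $t_k(c)=\lfloor k\log R+c\sqrt{k\log R}\rfloor$. The constant counts the points that must approach the mode. During burn-in the proposal is almost uniform on the *bracket*, the interval between the two neighbours of the highest support point. That point and its two neighbours give three. The current state is withheld from the support set and gives a fourth, unless it is already in the bulk.

### 3.2 The joint test

For $M\ge3$, put $m=\sum_{i=2}^{M-1}1/i$ and $f(u)=\log\{2/(1+e^{-u})\}$, and define

$$\alpha_M=M\,\frac{m-2f(m)}{m-f(m)},\qquad \beta_M=2(M+1)\Big(1+\frac1m\Big).$$

**Theorem 2.** *Use the proposal (1) and the joint test, with $M\ge3$ and $\pi\in\mathcal P_R$. Let $t=\lfloor\gamma\log R\rfloor$.*

*(a) If $0<\gamma<\alpha_M$, then $\inf_{x_0}D_t(x_0)\to1$. From a warm start, the probability that the chain has moved by time $t$ tends to zero.*

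*(b) If $\gamma>\beta_M$, then $\sup_{x_0}D_t(x_0)\to0$.*

As $M\to\infty$, we have $\alpha_M\sim M$ and $\beta_M\sim2M$. Since $f(u)/u$ decreases, $\alpha_M$ increases, and $\alpha_8>4.25$. So for every $M\ge8$ there are times at which the ASM has converged from all starting points and the ASMTM has converged from none.

The joint test causes this. On a concentrated target, the largest value of $\varphi$ is usually attained at the try with the lowest density. That try lies next to an end of the bracket, so inserting it removes only a fraction of order $1/M$.

Call $\pi$ *symmetric* if $\pi(x^*+y)=\pi(x^*-y)$ whenever both points lie in $[0,1]$. Truncated Gaussian densities are an example.

**Theorem 3.** *There is an absolute constant $C$ such that, for all sufficiently large $M$ and symmetric targets in $\mathcal P_R$, Theorem 2 holds with $\alpha_M$ and $\beta_M$ replaced by*

$$\Big(e-1-\frac{C}{\log M}\Big)M\qquad\text{and}\qquad\Big(e-1+\frac{C}{\log M}\Big)M .$$

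**Remark.** Theorems 1–3 also hold for positive log-concave targets on $\mathbb R$ that satisfy the same conditions on the mode, with the secant exponential tails of Martino et al. (2013) outside $[0,1]$. For this we require $x_0\in[0,1]$ and at least two initial support points on each side of the mode.

### 3.3 Linear pieces

The other construction recommended by Martino et al. (2013) takes $q$ to be the linear interpolant of $\pi$ on $\mathcal S$. For it we prove a lower bound only.

**Theorem 4.** *Use linear pieces and the joint test, with $\pi\in\mathcal P_R$ and a warm start. If $M$ exceeds an absolute constant, the probability that the chain moves in its first $\lfloor\sqrt M\log R\rfloor$ iterations tends to zero.*

## 4 Practical implementation

The two tests use the same number of target evaluations per iteration. Table 1 evaluates the constants of Theorems 1 and 2 at the values of $M$ used by Martino et al. (2013).

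| Tries $M$ | Joint test | Separate test |
|---|---|---|
| 1 | 4 | 4 |
| 10 | between 5.7 and 34.1 | 0.74 |
| 50 | between 38.2 and 131.4 | 0.37 |

Table 1: Worst-case burn-in with uniform pieces, in units of $\log R$ iterations, as $R\to\infty$.

Since $\mu_4\sim\log M$, the next result shows that the separate test makes asymptotically optimal use of its evaluations.

**Theorem 5.** *There are constants $\gamma_M$, with $\gamma_M\log M\to1$ as $M\to\infty$, that have the following property. Let $0<\gamma<\gamma_M$. Consider any randomized algorithm that knows $R$, accesses the target only by evaluating it at $M$ points per round, and outputs a point after $\lfloor\gamma\log R\rfloor$ rounds. Then the supremum over $\pi\in\mathcal P_R$ of the total variation distance between its output law and $\pi$ tends to one.*

These results do not contradict the experiments of Martino et al. (2013). Those use fixed targets, several of them multimodal, on which extra tries can help to discover a mode. Our results show that the benefit does not persist, under the joint test, when the difficulty is a severe mismatch of scale.

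## 5 ASM within Gibbs sampling

Within a Gibbs sampler, the support set is reset at each coordinate update (see Gilks et al. (1997)). The inner chain then runs for $K$ iterations from the current value of the coordinate, so the burn-in is paid at every update.

Suppose that the Gibbs chain is stationary and that the full conditional belongs to $\mathcal P_R$. The inner chain then starts from $x_0\sim\pi$. By (A1) below, $\log(R/\pi(x_0))$ is bounded in probability, so the warm-start results apply.

With one try and $K=\lfloor3\log R+c\sqrt{3\log R}\rfloor$, the coordinate stays unchanged with probability tending to $\Phi(-c)$. The expected total variation distance between this update and an exact Gibbs update has the same limit. Thus $3\log R$ is a sharp threshold between a frozen coordinate and an essentially exact update. Under the joint test with $M\ge3$, the coordinate remains frozen for $K=\lfloor\gamma\log R\rfloor$ whenever $\gamma<\alpha_M$.

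## 6 Conclusions

For concentrated log-concave targets and uniform pieces, the burn-in of the ASM has a limit law that does not depend on the shape of the target. The effect of multiple tries depends on which discards are kept. The joint test multiplies the burn-in by a factor of order $M$, whereas the separate test divides it by a factor of order $\log M$. We have not determined whether the joint test is slower than one try for $2\le M\le7$, nor whether the order $\sqrt M$ in Theorem 4 is sharp.

## A Proofs

### A.1 Preliminaries

Rescale by $x\mapsto R(x-x^*)$. The state space becomes an interval of length $R$, and $\pi=e^{-U}$ with $U$ convex, $U(0)=0$ and $U>0$ elsewhere. We call $U(y)$ the *energy* of $y$, and call a point *better* than another if its energy is lower. "With high probability" means with probability tending to one. In Sections A.1 and A.2, constants $C$ depend only on $M$.

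The function $\Lambda(u)=|\{U\le u\}|$ is concave and nondecreasing, with $\Lambda(0)=0$ and $\int_0^\infty\Lambda(v)e^{-v}dv=1$. Integrating $\Lambda(v)\ge\Lambda(u)\min(1,v/u)$ gives $\Lambda(u)\le u/(1-e^{-u})\le1+u$. Using also the subadditivity of $\Lambda$, we obtain

$$|y|\le\Lambda(U(y))\le 1+U(y),\quad |\{|U-u|\le K\}|\le1+2K,\quad \pi(U\ge K)\le(2+K)e^{-K}. \tag{A1}$$

Let $s$ be a best support point, and put $\lambda=\Lambda(U(s))$ and $\ell=\int q/\pi(s)\le R$. By unimodality,

$$\min\{\pi,\pi(s)\}\le q\le\pi(s). \tag{A2}$$

So points better than $s$ have weight $\pi/\pi(s)$, and all other points have weight at most one.

Given the tries, $y_j$ becomes the new state with probability

$$\frac{w(y_j)}{\sum_{i\ne j}w(y_i)+\max\{w(y_j),w(x_t)\}}. \tag{A3}$$

In particular, a candidate whose weight is at least $e^K$ times each of the others becomes the new state with probability at least $1-Me^{-K}$.

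**Lemma 1.** *The quantity $\ell$ never increases. From any state and support set, the law of the chain $n$ iterations later is within $(1-1/\ell)^n$ of $\pi$.*

*Proof.* By (A2), inserting a point no better than $s$ does not increase $q$. Inserting a better point leaves the ratio $q/\max q$ equal to one on its cell and decreases it elsewhere. This proves the first claim.

The rest is the argument of Holden et al. (2009) and Martino et al. (2013). The normalized proposal $\bar q$ satisfies $\pi/\bar q\le\ell$ by (A2). By (A3), the density of drawing given tries and accepting $y_j$ is at least $(M\ell)^{-1}\pi(y_j)\prod_{i\ne j}\bar q(y_i)$. So each iteration has a component of probability $1/\ell$ in which the new state has law $\pi$ and is independent of the new support set.

Moreover, (A3) multiplied by $\pi(x_t)\prod_i\bar q(y_i)$ is symmetric in $(x_t,y_j)$. The Metropolis step therefore preserves $\pi\otimes\bar q^{\otimes M}$. Since the update uses only the discards, the law $\pi$ and the independence persist once they hold. □

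### A.2 Reduction to a search process

A *configuration* is a quadruple $(a,b,s,x)$ with $s,x\in(a,b)$ and $U(x)<U(s)<\min\{U(a),U(b)\}$. This forces $a<0<b$. Put $L=b-a$. For the sampler, $x$ is the current state and $a,b$ are the neighbours of $s$ in the support set.

The *search process* is the following Markov chain on configurations.

1. Draw $M$ uniform tries in $(a,b)$. The best candidate becomes $x$, and the others are discarded.
2. Under the separate test, insert all discards. Under the joint test, insert the discard that maximizes $|U(z)-U(s)|$.
3. Among $a,b,s$ and the inserted points, the best becomes $s$ and its neighbours become $a,b$.

Let $T_A$ be the first time at which $L\le A$.

For the sampler, let $\tau$ be the first time at which $s$ is a point that was drawn as a try. Let $r_t$ be the distance from $0$ to the union of $\mathcal S_0$ and all tries drawn by time $t$.

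**Lemma 2.** *For either test and any start, $\tau=O_P(1)$ and $R/r_\tau=O_P(1)$. With high probability, all tries drawn by time $\tau$ have energy at least $\sqrt R$, and at time $\tau$ the sampler is in a configuration with*

$$U(s)-U(x)\ge\sqrt R,\qquad \ell-L\le Re^{-\sqrt R}.$$

*From a warm start, with high probability the chain has not moved by time $\tau$.*

*Proof.* Fix $n$. A cell whose closure contains $0$ has height $\pi(s)$ and an endpoint other than $x_0$, so $\ell_t\ge r_t$. Tries therefore have density at most $1/r_t$, and the conditional probability of $r_{t+1}<\theta r_t$ is at most $2M\theta$ for $0<\theta<1$. Hence $R/r_n=O_P(1)$.

By (A1), with high probability the energies of the first $nM$ tries differ by at least $\sqrt R$ from each other, from $0$, and from the energies of $\mathcal S_0\cup\{x_0\}$. In that case each try has weight outside $(e^{-\sqrt R},e^{\sqrt R})$ for as long as it is a candidate. By (A2) and (A3), the following then hold with high probability up to time $n$:

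(i) whenever some candidate is better than $s$, the best candidate becomes the state;

(ii) whenever some discard differs from $x_0$, a point is inserted.

On $\{\tau\le n\}$, the energy gaps and (i) give all the stated properties at time $\tau$.

It remains to bound $\tau$. Call an iteration *lucky* if all its tries are better than $s$. This has conditional probability at least $(\lambda/R)^M$. By (i) and (ii), three consecutive lucky iterations change $s$. Indeed, after the first of them all discards are better than $s$, and $x_0$ can be discarded only once.

Initially $\lambda\ge\delta R$, so the first change of $s$ occurs at a time $\tau_1=O_P(1)$. If $\tau_1\ne\tau$, the new best support point is $x_0$. By (i), it was displaced by a better try, so now $\lambda\ge r_{\tau_1}$. The same argument bounds the time of the next change, which is $\tau$. □

**Lemma 3.** *Suppose the sampler is in a configuration with $U(s)-U(x)\ge\sqrt L$ and $\ell-L\le1/2$. For $A\ge1$, it can be coupled with the search process so that the following hold outside an event of probability at most $CA^{-1/2}$. The two have the same tries and configurations up to time $T_A$, these tries have energy at least $\sqrt A$, and $\ell\le A+1$ at time $T_A$.*

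*Proof.* We first bound $\Sigma=\sum_{t<T_A}L_t^{-1/2}$ for the search process. By reflection, assume $b\ge L/2$. As long as the right end exceeds $b/2$, each try falls in $(0,b/2)$ with probability at least $1/4$. If all tries do so for three iterations, at least two of them are inserted, and the right end is then at most $b/2$.

So $L$ falls to at most $3L/4$ within three iterations with probability at least $4^{-3M}$. The expected time spent in each range $((4/3)^jA,(4/3)^{j+1}A]$ is therefore at most $C$, and $E\Sigma\le CA^{-1/2}$.

Now suppose that the processes agree so far, that $U(s)-U(x)\ge\sqrt L$, and that $\ell-L\le1$. Put $u=U(s)$. Their next tries can be made equal except with probability $M/L$. By (A1), except with probability $CL^{-1/2}$, the energy of each try is at distance at least $\sqrt L$ from $0$, from $u$, and from $U(y)$ and $2u-U(y)$ for every other candidate $y$.

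On $(a,b)$ we have $w=e^{u-U}$ and $\varphi=e^{|U-u|}$. Thus the candidates' weights are separated by factors of at least $e^{\sqrt L}$. So are their values of $\varphi$, each of which is at least $e^{\sqrt L}$. The sampler therefore makes the same choices as the search process, except with probability $Ce^{-\sqrt L}$.

The required gap between $U(s)$ and $U(x)$ persists. Cells that leave the bracket have height at most $e^{-\sqrt L}$ times the new maximum of $q$. So $\ell-L$ grows by at most $Le^{-\sqrt L}\le2L^{-1/2}$, and it stays at most one if $\Sigma\le1/4$. The total failure probability is at most $P(\Sigma>1/4)+CE\Sigma\le CA^{-1/2}$. □

Start the search process from the sampler's configuration at time $\tau$. On the events of Lemmas 2 and 3, the state stays in $\{x_0\}\cup\{U\ge\sqrt A\}$ up to time $\tau+T_A$, and from then on $\ell\le A+1$. By (A1) and Lemma 1, for fixed $A$ and $n$ and all $t\ge n$,

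$$\begin{aligned}
D_t(x_0)&\ge P(\tau+T_A\ge t)-CA^{-1/2}-o(1),\\
D_t(x_0)&\le P(\tau+T_A>t-n)+\Big(\frac A{A+1}\Big)^n+CA^{-1/2}+o(1).
\end{aligned}\tag{A4}$$

From a warm start, take $\sqrt A>U(x_0)$. No try beats $x_0$ on these events. The right side of the first inequality is then also a lower bound for the probability of no move by time $t$. Moreover, the search process may be run with $x=0$ in place of $x=x_0$.

We use (A4) by letting $R$, then $n$, then $A$ tend to infinity. It remains to study $T_A$ for fixed $A$.

### A.3 The separate test

Only unimodality is used in this section. Extend $U$ to $\mathbb R$ so that it is continuous, strictly monotone on each half-line and tends to infinity. Define $\Lambda$ for this extension.

A *frame* is a set of $k$ points whose $k-2$ inner points are better than both outer points. Its convex hull has length $L$. The frame of a larger set consists of its $k-2$ best points and their two neighbours. Adding a point outside the hull changes nothing, and adding one inside deletes an outer point.

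Under the separate test, an iteration of the search process adds $M$ uniform points of the hull and takes the frame. In general $k=4$ and the frame is $\{a,b,s,x\}$. If $x=0$, we take $k=3$ and the frame $\{a,s,b\}$. Let $\nu$ be Lebesgue measure on frames, viewed as increasing $k$-tuples.

**Lemma 4.** *If the initial frame has a $\nu$-density of the form $p(L)$, then the ratios $L_{t+1}/L_t$ are independent $\mathrm{Beta}(k,M)$ variables, independent of $L_0$.*

*Proof.* The map $y\mapsto\Lambda(U(y))$ sends Lebesgue measure on $\mathbb R$ to Lebesgue measure on $(0,\infty)$. The length $L$ is the largest value of this map at an inner point, plus the distances of the two outer points from the corresponding level interval. Hence $\nu(L\le r)=r^k/k!$.

Add one uniform point. Fix the new frame $F'$, of length $L'$, and the old length $L>L'$. The deleted point lies at distance $L-L'$ beyond one of the ends of $F'$.

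- If it lies beyond the worse end, that end cannot have been an inner point of the old frame. It must be the added point, which gives one possibility.
- If it lies beyond the better end, all $k-1$ interior points are better than both extremes. Any of them can be the added point.

The joint law of $(L,F')$ is therefore

$$k\,p(L)L^{-1}\mathbf 1\{L>L'\}\,dL\,\nu(dF').$$

So $L'/L$ is $\mathrm{Beta}(k,1)$ and independent of $L$. Given both lengths, $F'$ has law $\nu(\cdot\,|\,L')$.

Now reveal the $M$ tries one at a time. Each falls in the current hull with a probability that depends only on lengths, and is then uniform there. By induction, given all the lengths so far, the frame has law $\nu$ conditioned on its length.

The lengths consequently evolve like the $k$-th smallest point in the following scheme: start with $L_t$ and $k-1$ uniform points of $(0,L_t)$, and add $M$ more uniform points. The $k$-th smallest of $k-1+M$ uniform variables is $\mathrm{Beta}(k,M)$. □

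**Proof of Theorem 1.** We remove the assumption on the initial frame. Take an independent unit-rate Poisson process on $\mathbb R\times(0,\infty)$, and let $\Pi_h$ be the set of positions that have arrived by time $h$. Let $F(h)$ be the frame of the union of $\Pi_h$ with the initial frame. Let $F^*(h)$ be the frame of $\Pi_h$ alone.

Let $N(h)$ be the time of the $M$-th arrival after $h$ in the hull of $F(h)$, and define $N^*(h)$ in the same way from $F^*$. Put

$$h_0=0,\quad h_{t+1}=N(h_t),\qquad h_0^*=1/R,\quad h^*_{t+1}=N^*(h_t^*).$$

By the strong Markov property, $F(h_t)$ and $F^*(h^*_t)$ are both search processes.

The initial frame of the second has $\nu$-density $R^{-k}e^{-L/R}$, so Lemma 4 applies to it. Minus the logarithm of a $\mathrm{Beta}(k,M)$ variable has mean $\mu_k$ and variance $\sigma_k^2$. Also $\log L_0^*=\log R+O_P(1)$. The renewal central limit theorem gives

$$\frac{T_A^*-\mu_k^{-1}\log R}{\sigma_k\mu_k^{-3/2}\sqrt{\log R}}\ \Longrightarrow\ \mathcal N(0,1). \tag{A5}$$

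The hulls shrink with $h$, and the hull of $F(h)$ lies in that of $F^*(h)$. Hence $N$ and $N^*$ are nondecreasing, and $N\ge N^*$. The first index $i$ with $h_i\ge1/R$ is $O_P(1)$, since the initial hull has length at most $R$. By induction $h_{i+t}\ge h_t^*$. Thus $T_A\le T_A^*+i$ for every start.

For the reverse inequality, take a cold start with $k=4$ or a warm start with $k=3$. By Lemma 2, the distance $r$ from $0$ to the initial frame satisfies $R/r=O_P(1)$. The length of $F^*(H/R)$ is $R/H$ times a Gamma variable of shape $k$. For a large constant $H$, it is therefore less than $r$ with probability arbitrarily close to one. On that event $F=F^*$ and $N=N^*$ on $[H/R,\infty)$.

The first index $j$ with $h_j^*\ge H/R$ is $O_P(1)$. On the same event, induction gives $h_t\le h^*_{j+t}$, and so $T_A\ge T_A^*-j$.

Combining these inequalities with (A4) and (A5) proves the limits for $D_t$. The probability of no move is at most $D_t(x_0)$, and its matching lower bound was noted after (A4). □

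### A.4 The joint test

**Proof of Theorem 2.** Consider one iteration of the search process. Expectations are conditional on the current configuration, and primes denote new values. For a point $v$ of the bracket, put

$$\rho(v)=|\{U\le U(v)\}\cap(a,b)|.$$

The variables $\rho(y_i)/L$ are independent and uniform. Let $y$ be the worst try and $z$ the best discard, and set

$$\rho=\rho(y),\qquad \zeta=\log(L/\rho),\qquad \xi=\log(\rho/\rho(z)),\qquad \chi=\log(\rho/\lambda).$$

Then $\zeta$ is exponential with mean $1/M$. Define the event $G=\{U(y)+U(z)<2U(s)\}$.

*Off $G$*, almost surely $y$ is worse than $s$ and is inserted. It replaces the end on its side. Hence

$$\lambda'=\lambda,\qquad V\le\log(L/L')\le\zeta, \tag{A6}$$

where $LV$ is the least distance from a try to $\{a,b\}$. Note that $V\le1/2$ and $EV=1/(2(M+1))$.

*On $G$*, the point $z$ is better than $s$ and is inserted. Then $\lambda'=\rho(z)$. Also $L'\ge\lambda$, because the new bracket contains all points better than the old $s$. Concavity of $\Lambda$ gives

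$$\rho+\lambda'\le\Lambda(U(y))+\Lambda(U(z))\le2\lambda .$$

Since $f$ is concave with $f(0)=0$ and $f'(0)=1/2$, it follows that

$$\chi\le f(\xi)\le\xi/2,\qquad \log(L/L')\le\zeta+\chi,\qquad \log(\lambda/\lambda')=\xi-\chi\ge\xi/2. \tag{A7}$$

Given $y$, the other $M-1$ ratios $\rho(y_i)/\rho$ are independent and uniform. The ratio $\rho(z)/\rho$ is at most the second smallest of them, so $E[\xi\,|\,y]\ge m$. Given $y$, the event $G$ says that $\xi$ exceeds a threshold. Therefore

$$E[\xi\,|\,G]\ge m. \tag{A8}$$

Put $\kappa=f(m)/(m-f(m))<1$. By Jensen's inequality and (A8),

$$(1+\kappa)E[f(\xi)\,|\,G]\le(1+\kappa)\frac{f(m)}m E[\xi\,|\,G]=\kappa E[\xi\,|\,G].$$

We obtain two drift estimates from (A6)–(A8).

- The decrease of $\log L-\kappa\log\lambda$ is at most $\zeta+\mathbf 1_G\{(1+\kappa)f(\xi)-\kappa\xi\}$, whose mean is at most $1/M$.
- The decrease of $\log L+m^{-1}\log\lambda$ is at least $V\mathbf 1_{G^c}+\mathbf 1_G\,\xi/(2m)$, whose mean is at least $EV$.

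Let $Z=\max_i\log(L/\rho(y_i))$, which is a maximum of $M$ standard exponential variables. Both $\log(L/L')$ and $\log(\lambda/\lambda')$ lie in $[0,Z]$, so all increments have bounded second moments. Furthermore, $\log(L'/\lambda')\le Z$ on $G$, and $L/\lambda$ decreases off $G$. Since $r_\tau\le\lambda_0\le L_0\le R$, for $t=O(\log R)$ we get

$$\log L_0=\log R+O_P(1),\qquad \log(L_t/\lambda_t)=O_P(\log\log R). \tag{A9}$$

Sum the drift estimates, apply Chebyshev's inequality to the martingale parts, and use (A9). Since $\alpha_M=M(1-\kappa)$, this gives

$$\log R-\frac t{\alpha_M}-o_P(\log R)\le\log L_t\le\log R-\frac t{\beta_M}+o_P(\log R).$$

As $L_t$ is nonincreasing, $T_A/\log R$ lies in $[\alpha_M-\varepsilon,\beta_M+\varepsilon]$ with high probability, for every $\varepsilon>0$. The theorem follows from (A4). □

**Proof of Theorem 3.** We keep the notation of the previous proof. The constants in $O(\cdot)$ are now absolute. By symmetry, points are ranked by their distance from $0$. Let $W=2\min(|a|,b)$, so that $\lambda\le W\le L$. Put $g=M\log(L/W)$ and $v=1/(e-1)$, and define

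$$\psi(g)=v\int_0^g e^{u}\big(\exp(e^{-u})-1\big)\,du,\qquad \Psi=\log W+\psi(g)/M .$$

Since $0<\psi'\le1$, we have $\log\lambda\le\log W\le\Psi\le\log L$.

Let tildes denote the values obtained by moving the end on the side of $y$ to $y$, whether or not $G$ occurs. The variable $M\zeta$ is standard exponential. If $M\zeta<g$, then $\tilde W=W$ and $\tilde g=g-M\zeta$.

The other case has probability $e^{-g}$. In it, $Y=M\zeta-g$ is standard exponential, $\tilde W=We^{-Y/M}$, and $y$ is equally likely to be on either side. If $y$ is on the shorter side, then

$$\tilde g=g+Y+M\log\Big(1-\tfrac12e^{-g/M}(1-e^{-Y/M})\Big)=g+\frac Y2+O\Big(\frac{gY+Y^2}M\Big).$$

If $y$ is on the longer side, the same formula holds with $g$ replaced by $0$. Since $(1+g)e^{-g}\le1$,

$$E[\Psi-\tilde\Psi]=\frac{e^{-g}+\psi(g)-P\psi(g)}M+O(M^{-2}),$$

where

$$P\psi(g)=\int_0^ge^{u-g}\psi(u)\,du+e^{-g}\int_0^\infty e^{-2u}\{\psi(u)+\psi(g+u)\}\,du .$$

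Let $\Delta(g)=e^g(P\psi(g)-\psi(g))$ and $r=e^{-g}$. Direct integration gives

$$\Delta(0)=\int_0^\infty e^{-2u}\psi'(u)\,du=v(e-2)=1-v,$$

$$\Delta'(g)=\int_0^\infty e^{-2u}\psi'(g+u)\,du-e^g\psi'(g)=v\frac{e^r-1-r}{r^2}-v\frac{e^r-1}{r^2}=-ve^g .$$

Hence $P\psi-\psi=e^{-g}-v$, and $E[\Psi-\tilde\Psi]=v/M+O(M^{-2})$.

Off $G$ we have $\Psi'=\tilde\Psi$. On $G$ we have $W'=\lambda\ge\rho/2$ and $\tilde W=\min(W,\rho)\ge\rho/2$. So $\Psi'$ and $\tilde\Psi$ both lie in $[\log(\rho/2),\log L]$. By (A7) and (A8),

$$E|\Psi'-\tilde\Psi|\le E[(\zeta+\log2)\mathbf 1_G]\le2P(G)+e^{-M}\le\frac4m E\log(\lambda/\lambda')+e^{-M}.$$

Thus the mean decrease of $\Psi-(4/m)\log\lambda$ is at most $v/M+O(M^{-2})$. The mean decrease of $\Psi+(4/m)\log\lambda$ is at least $v/M-O(M^{-2})$. Second moments are bounded because $|\Psi-\Psi'|\le2\zeta+\log2$.

We conclude from (A9) and (A4) as in Theorem 2. The two thresholds are $(1\mp4/m)(M/v)(1+O(1/M))$, and $m\sim\log M$. □

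**Proof of the Remark.** By (A1) and convexity, the slopes of $U$ have absolute value at least $1/2$ outside $[-2,2]$. So each tail of $q$ or of $\pi$ has mass at most twice the density at the extreme support point. That density is at most $e^{-cR}\pi(s)$ for some $c>0$, because another initial support point lies on the same side of the mode. The interior mass of $q$ is at least $\pi(s)/2$ by (A2). With high probability, none of the first $O(\log R)$ tries falls in a tail, and the sampler agrees with the one for the truncated target. That target is within $o(1)$ of $\pi$ in total variation. □

**Proof of Theorem 4.** Let $L$ be the total length of the cells adjacent to $s$. Follow the sampler until time $n=\lfloor\sqrt M\log R\rfloor$ or until $L\le R^{1/20}$, and put $K=R^{1/40}$.

The proposal density is at most $2/L$. By (A1) and a union bound over $O(\log^2R)$ constraints, the following hold with high probability:

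- all tries are at distance at least one from each other and from $\mathcal S_0$;
- their energies differ by at least $K$ from each other, from $0$, and from those of $\mathcal S_0$;
- two tries of the same iteration satisfy $|U(y_i)+U(y_j)-2U(s)|\ge K$.

At each try, the linear interpolant then lies between the value (1) divided by $R$ and the value (1). Hence $w(y_i)/w(x_0)=O(Re^{-K})$, and with high probability the state does not move in this period. It remains to show that the period does not end before time $n$.

Before $\tau$, all tries of an iteration fall between $0$ and $s$ with probability at least $(\delta/2)^M$. One of them is then inserted with high probability. As in Lemma 2, $\tau=O_P(1)$ and $R/r_\tau=O_P(1)$.

After $\tau$, every other support point has density at most $e^{-K}\pi(s)$. The proposal is therefore within $O(Re^{-K})$ in total variation of the triangular law on $(a,b)$ with apex at $s$. At tries in $(a,b)$, $\log\varphi$ differs from $|U-U(s)|$ by at most $\log R$. So with high probability the sampler agrees with the search process that has $x=0$ and triangular tries.

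We repeat the lower bound of Theorem 2 for this process. The pathwise inequalities (A6) and (A7) are unchanged. Let $Q_i$ be the triangular mass of $\{U\le U(y_i)\}$, and let $Q=\max_iQ_i$. The $Q_i$ are independent and uniform.

A set of relative length $r$ has triangular mass at most $1-(1-r)^2$. Thus $\rho(y_i)/L\ge Q_i/2$, which preserves (A9) and the moment bounds. Also

$$\zeta\le-\log\big(1-\sqrt{1-Q}\big)\le\sqrt{-\log Q}-\log Q,\qquad E\zeta\le\frac{\Gamma(3/2)}{\sqrt M}+\frac1M .$$

Under a concave density on an interval, a subinterval of relative length $r$ has mass at least $r^2$. This follows by writing the subinterval as a homothetic image of the whole interval. Therefore $\rho(y_i)/\rho\le\sqrt{Q_i/Q}$, and (A8) holds with $m/2$ in place of $m$.

The corresponding $\kappa$ tends to zero as $M\to\infty$. The first drift estimate now gives

$$\log L_n\ge\Big(1-\frac{\Gamma(3/2)+M^{-1/2}}{1-\kappa}\Big)\log R-o_P(\log R).$$

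Since $\Gamma(3/2)<0.89$, the coefficient exceeds $1/10$ for large $M$. So $L$ stays above $R^{1/20}$ up to time $n$ with high probability. □

### A.5 The lower bound for all algorithms

**Proof of Theorem 5.** Return to the scale $[0,1]$. Put $B=2+\lceil M\log M\rceil$ and

$$\gamma_M^{-1}=\Big(1+\frac M{B-1}\Big)\log(2B)\sim\log M .$$

Let $I_0$ be an interval at distance at least $\delta$ from $\mathcal S_0$. Choose $I_{j+1}$ uniformly among $B$ disjoint equal subintervals of the middle half of $I_j$. Let $c_j$ be the centre of $I_j$. Let $n$ be the largest index with $|I_n|\ge(\log R)/R$, so that $n\sim\log R/\log(2B)$.

Set $a_n=2R$ and $a_j=4a_{j+1}/|I_j|$ for $j<n$, and define

$$U(x)=\max\Big\{\theta|x-c_n|,\ \max_{j<n}a_j\big(|x-c_j|-|I_j|/4\big)\Big\}.$$

The integral of $e^{-U}$ is at most $2/\theta$, and its limit as $\theta\to0$ is at least $|I_n|$. So we can choose $\theta\in(0,2R]$ to make the integral equal to $1/R$. Then $\pi=Re^{-U}$ belongs to $\mathcal P_R$, and $\pi(I_n)\to1$ by (A1). For $j<n$, the term with index $j$ dominates all later terms outside $I_j$. The values of $\pi$ there depend only on $I_0,\dots,I_j$.

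Fix the algorithm's random seed. Let $J_0=0$, and let $J_{t+1}$ be the least $j>J_t$ such that $I_j$ contains none of the queries of round $t+1$. Stop when $J_t\ge n$. Until then, $I_0,\dots,I_{J_t}$ determine all the answers so far, and the later choices of intervals remain uniform.

It follows that the conditional probability of $J_{t+1}-J_t>i$ is at most $MB^{-i}$ for $i\ge1$. The increments have mean at most $1+M/(B-1)$ and bounded variance. At $t=\lfloor\gamma\log R\rfloor$ with $\gamma<\gamma_M$, we therefore have $n-J_t\to\infty$ in probability.

The output lies in $I_n$ with conditional probability at most $B^{-(n-J_t)}$. Averaging over the seed and the intervals shows that, for some target, the output lies in $I_n$ with probability $o(1)$. Since $\pi(I_n)\to1$, the theorem follows. □
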